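# Fixing the Bethe Approximation Without Convexity: The Power and Limits of Edge Removal on Random Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing edges from a graphical model can improve the marginals of belief propagation (BP), an effect that has been attributed to the Bethe free energy becoming convex. We study how large this improvement can be for the random Ising models on complete graphs in which it was observed. The number of nodes $N$ grows, the ranges of couplings and fields stay fixed, and we measure the total $l^1$-error of the worst fixed point. For attractive couplings, the optimal error is of constant order in probability. It is attained by an explicit sparse subgraph on which BP converges from every initialization. In contrast, the error is linear in $N$ for every subgraph with a convex Bethe free energy, and at every step of removing the weakest edges. For couplings of both signs, convexity again forces a linear error, while a non-constructive choice of edges achieves error $o(N)$.

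## 1 INTRODUCTION

Belief propagation (BP) estimates the marginals of a graphical model by passing messages along its edges. Its fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2005). On dense graphs this function can have several minima, and BP may settle in one that is far from the exact marginals.

Leisenberger et al. (2022) proposed to remove edges before running BP. They derived the rule `BETHE-OPT`, which removes the weakest edges first, and observed large gains on random complete graphs with ten nodes. They explained these gains by a 'reconvexification' of the Bethe free energy. They also formulated the problem of finding the best subgraph, but their theorems do not bound its marginal error.

In this work, we study that problem for their random models as $N\to\infty$, with fixed ranges of couplings and fields. The error is summed over all nodes and taken at the worst fixed point, so that uniform guessing has error about $N$. We answer three questions.

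(i) *How accurate is the best subgraph?* For attractive models, its error is $\Theta(1)$ in probability. We construct such a subgraph with $O(N\log N)$ edges on which BP converges from every initialization. Both orders are optimal.

(ii) *Can reconvexification achieve this?* No. Every subgraph with a convex Bethe free energy has error $\Omega(N)$. For attractive models we find the best constant in the limit of weak fields, and we show that `BETHE-OPT` also has error $\Omega(N)$ wherever it is stopped.

(iii) *What changes if couplings have both signs?* We characterize, up to $o(N)$ nodes, the sign patterns that edge removal can turn into the unique fixed point. The exact marginals are close to such a pattern, so a subgraph with error $o(N)$ exists. We do not know how to find it efficiently.

Sec. 2 provides the background and Sec. 3 states the results. Sec. 4 relates them to the earlier experiments, and Sec. 5 concludes. All proofs are in Appendix A.

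## 2 BACKGROUND

We fix notation for the model, for BP and for the Bethe free energy, and then review earlier work.

### 2.1 PROBABILISTIC GRAPHICAL MODELS

An Ising model on a graph $\mathcal G$ with nodes $1,\dots,N$ and edge set $\mathbf E$ is the distribution

$$P(\sigma)\propto\exp\Big(\sum_{(i,j)\in\mathbf E}J_{ij}\sigma_i\sigma_j+\sum_i\theta_i\sigma_i\Big),\qquad\sigma\in\{\pm1\}^N.\tag{1}$$

We write $\langle\cdot\rangle$ for its expectation and describe its marginals by $m_i=\langle\sigma_i\rangle$. Throughout, $|J_{ij}|\le\hat J$ and $|\theta_i|\le\hat\theta$ for fixed $\hat J,\hat\theta>0$. The model is *attractive* if all $J_{ij}\ge0$. Node $i$ has neighborhood $\mathcal N(i)$, degree $d_i$ and total coupling $D_i=\sum_{j\in\mathcal N(i)}J_{ij}$.

### 2.2 BELIEF PROPAGATION

In logarithmic coordinates, the message update is

$$u_{i\to j}\leftarrow f(J_{ij},h_{i\to j}),\qquad h_{i\to j}=h_i-u_{j\to i},\qquad h_i=\theta_i+\sum_{k\in\mathcal N(i)}u_{k\to i},\tag{2}$$

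where

$$f(J,h)=\operatorname{artanh}(\tanh J\tanh h)=\frac12\log\frac{\cosh(h+J)}{\cosh(h-J)}=\frac12\int_{-J}^{J}\tanh(h+s)\,ds.\tag{3}$$

BP estimates $m_i$ by $b_i=\tanh h_i$. The function $f$ is symmetric in its two arguments and odd in each. For $J\ge0$ it is nondecreasing and 1-Lipschitz in $h$, and (3) gives

$$J\tanh(h-J)\le f\le J\tanh(h+J),\qquad\partial_hf\le e^{-2(h-J)},\qquad f\ge J-\tfrac12e^{-2(h-J)}.\tag{4}$$

The last inequality holds for all real $J$.

A *round* is a sequence of updates that covers every message. We call a graph *globally convergent* if BP has a unique fixed point and converges to it from every initialization, under every schedule with infinitely many rounds.

### 2.3 BETHE APPROXIMATION

After the pairwise pseudo-marginals are minimized out (Welling and Teh, 2001), the Bethe free energy is a function on the Bethe box $(-1,1)^N$:

$$\mathcal F_B(b)=-\theta\cdot b-\sum_i\mathcal S_i(b_i)+\sum_{(i,j)\in\mathbf E}\Delta\mathcal F_B^{(i,j)}(b_i,b_j).\tag{5}$$

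Here $\mathcal S_i$ is the entropy of node $i$, and $\Delta\mathcal F_B^{(i,j)}$ is the energy difference of Leisenberger et al. (2022). We call a graph *convex* if $\mathcal F_B$ is convex on the box. Appendix B lists the known properties of (5) that we use.

### 2.4 RELATED WORK

Edge deletion was first used to simplify exact inference (Kjærulff, 1994; Choi and Darwiche, 2006). Following its use for BP, Leisenberger et al. (2024) distinguished three stages of the Bethe free energy: convex, non-convex with one minimum, and with several minima. Their experiments associate accuracy with the first stage. Leisenberger and Pernkopf (2025) move toward that stage by scaling the couplings. For our models, accurate subgraphs exist in the second stage and not in the first.

Mooij and Kappen (2007) gave contraction conditions for the global convergence of BP. Koehler (2019) proved convergence to the Bethe optimum in attractive models with fields of one sign, from a particular initialization. Watanabe and Fukumizu (2009) related the Bethe Hessian to non-backtracking walks, and Saade et al. (2017) bounded magnetizations under a related spectral condition. These results concern a given graph, whereas we optimize over subgraphs.

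The idea closest to our construction is spatial coupling (Kudekar et al., 2011), in which a seed starts a wave that destroys a metastable state. Hassani et al. (2012) and Caltagirone et al. (2014) studied it, partly heuristically, in chains of Curie–Weiss models. There the couplings are designed, the blocks are large, and the total field is proportional to $N$. We must work with given couplings, a seed of constant size, and a total field that may be as small as $\log^6N$. Constant-size seeds also occur in majority dynamics on designed graphs (Berger, 2001). Theorem 4 is similar in spirit to strong lottery ticket theorems for neural networks (Malach et al., 2020).

## 3 THEORETICAL ANALYSIS

We first define the optimization problem. We then give the tools for the upper and lower bounds, followed by the main results.

### 3.1 PROBLEM SPECIFICATION

Let $m$ denote the exact marginals of a model on the complete graph. For a spanning subgraph $\mathcal G$ with the inherited couplings and fields, define

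$$\operatorname{err}(\mathcal G)=\max\{\|b-m\|_1:\ b\text{ comes from a BP fixed point on }\mathcal G\}.\tag{6}$$

We use the two ensembles of Leisenberger et al. (2022). All parameters are independent, and the fields are uniform on $[-\hat\theta,\hat\theta]$. The couplings are uniform on $[0,\hat J]$ in the *attractive benchmark* and on $[-\hat J,\hat J]$ in the *general benchmark*. "With high probability" (w.h.p.) refers to $N\to\infty$.

Our construction needs only the following assumption, with constants $\mu,\gamma>0$.

**(A)** The couplings are independent, lie in $[0,\hat J]$ and have means at least $\mu$. The fields are deterministic, at least $\gamma N$ of them are at least $\gamma$, and $\sum_i\theta_i\ge\log^6N$.

This includes all deterministic couplings in $[\mu,\hat J]$. In the attractive benchmark, $|\sum_i\theta_i|$ is of order $\sqrt N$. Conditionally on the fields it therefore satisfies (A) w.h.p., after negating all fields if necessary. We make this normalization from now on.

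### 3.2 CASCADES AND OBSTRUCTIONS

Consider an attractive bipartite graph. We call the nodes on one side *hubs* and order them linearly. The other nodes are *members*. The *drive* of a hub $a$ is

$$p_a=\theta_a+\sum_{i\in\mathcal N(a)}f(J_{ia},y_{ia}),\qquad y_{ia}=\theta_i+\sum_{c\in\mathcal N(i),\,c<a}J_{ic}-\sum_{c\in\mathcal N(i),\,c>a}J_{ic}.\tag{7}$$

It is the field at $a$ when the earlier hubs are clamped to $+1$ and the later hubs to $-1$. If all drives are large, BP turns the hubs positive one after another.

**Lemma 1.** *Suppose there are $K$ hubs and $\sum_ad_ae^{-2p_a}\le\frac12e^{-4\hat J-2}$. Then the graph is globally convergent, and all messages are within $\varepsilon$ of the fixed point after $O(K+\log(1/\varepsilon))$ rounds. At the fixed point, $h_a\ge p_a-1$ for hubs and $h_i\ge\theta_i+D_i-1$ for members.*

The drives obey a conservation law.

**Lemma 2.** *We have $\sum_ap_a=\sum_a\theta_a+\sum_if(D_i,\theta_i)$, where $a$ ranges over hubs and $i$ over members.*

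Accuracy requires large $D_i$, and then $f(D_i,\theta_i)\approx\theta_i$. Adding edges to such members can thus move drive between hubs, but it barely changes the total.

The next two lemmas show that convexity limits how confident BP can be. They hold on arbitrary graphs.

**Lemma 3.** *On a convex attractive graph, every fixed point satisfies*

$$\frac{1-\tanh^2\hat J}{5}\sum_i\tanh^6\big((|h_i|-\hat J)_+\big)\le\theta\cdot b.\tag{8}$$

**Lemma 4.** *On a convex graph with couplings of arbitrary signs, every fixed point satisfies $\sum_i|h_i|\le CN$, where $C$ depends only on $\hat J$ and $\hat\theta$.*

Large cuts are a second obstruction. Let $W(S)$ be the total coupling inside a node set $S$, and $W(S,S')$ the total coupling between two sets. Put $L=2\hat\theta+3\hat J+2$.

**Lemma 5.** *Let $1\le k\le N$. Suppose that in an attractive graph every set $S$ of $k$ nodes satisfies $W(S,S^c)\ge W(S)+Lk$. Then some fixed point has $b_i<0$ at more than $N-k$ nodes.*

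Finally, the exact marginals are nearly deterministic.

**Lemma 6.** *(a) Under (A), $\|m-\mathbf 1\|_1=o(1)$ w.h.p.*

*(b) In the general benchmark, $\theta\cdot m\ge0$, and $\sum_i(1-|m_i|)=o(N)$ w.h.p.*

### 3.3 MAIN RESULTS

Our first result determines the order of the optimal error for attractive models.

**Theorem 1.** *Assume (A) and let $\delta>0$. There are $C$ and $N_0$, depending only on $\delta,\hat J,\hat\theta,\mu,\gamma$, such that for $N\ge N_0$ the following holds with probability at least $1-\delta$.*

*(a) The procedure `CASCADE` of Appendix A returns a connected, globally convergent subgraph with at most $CN\log N$ edges. Its fixed point satisfies $\|b-\mathbf 1\|_1\le C$ and $\|b-m\|_1\le C$. BP reaches message accuracy $\varepsilon$ in $C(\log^4N+\log(1/\varepsilon))$ rounds.*

*(b) For a constant $c=c(\hat J,\hat\theta)>0$, every subgraph satisfies*

$$\operatorname{err}(\mathcal G)\ge\max\big\{c,\ Ne^{-2\hat\theta-4\hat J|\mathbf E|/N}-1\big\}.$$

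By (b), the error cannot tend to zero, and bounded error requires $\Omega(N\log N)$ edges.

`CASCADE` treats the nodes in decreasing order of their fields. Nodes with positive fields build up drive, which is stored in the hubs and later pays for the nodes with negative fields. Each member moves drive from old hubs to new ones. An old hub is retired only when almost no drive is left in it, so the total loss is polylogarithmic.

Convex subgraphs are worse by a factor of order $N$.

**Theorem 2.** *In the attractive benchmark, w.h.p.*

$$\big(1+3\hat\theta^{1/6}\big)^{-6}-o(1)\ \le\ \frac{\min_{\mathcal G\text{ convex}}\operatorname{err}(\mathcal G)}{N(1-\tanh\hat J)}\ \le\ e^{2\hat\theta}+o(1).$$

*The lower bound holds at every fixed point. The upper bound is achieved by a forest of stars.*

Both constants tend to one as $\hat\theta\to0$. In this limit, convex subgraphs do no better than stars. The lower bound also holds if couplings may be weakened instead of removed, since Lemma 3 only needs them to lie in $[0,\hat J]$.

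`BETHE-OPT` repeatedly removes the weakest edge whose removal leaves the graph connected. No stopping rule brings it close to the optimum.

**Theorem 3.** *In the attractive benchmark there is $c=c(\hat J,\hat\theta)>0$ such that w.h.p. every graph visited by `BETHE-OPT`, from the complete graph to the spanning tree, has $\operatorname{err}(\mathcal G)\ge cN$.*

For general models, a single linear inequality decides which sign patterns can be produced.

**Theorem 4.** *In the general benchmark, let $s\in\{\pm1\}^N$ be any measurable function of the couplings and fields. If $\theta\cdot s\ge-o(N)$ w.h.p., then w.h.p. some globally convergent subgraph has $\|b-s\|_1=o(N)$. Conversely, every subgraph with a unique fixed point has $\|b-s\|_1\ge-\theta\cdot s/\hat\theta$.*

**Corollary 1.** *In the general benchmark, w.h.p. some globally convergent subgraph has error $o(N)$, while every convex subgraph has error at least $cN$ for a constant $c=c(\hat J,\hat\theta)>0$.*

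## 4 THE EXPERIMENTS REVISITED

We report no new experiments. Our results are asymptotic and their constants are large, so they do not contradict the gains observed on ten nodes. Table 1 summarizes them.

Table 1: The smallest error (6) within each family of subgraphs, in probability.

| Subgraphs | Attractive benchmark | General benchmark |
|---|---|---|
| Visited by `BETHE-OPT` | $\Theta(N)$ | not analyzed |
| Convex | $\Theta(N)$ | $\Theta(N)$ |
| Globally convergent | $\Theta(1)$ | $o(N)$ |
| All | $\Theta(1)$ | $o(N)$ |

### 4.1 ATTRACTIVE MODELS

Leisenberger et al. (2022) observed a 'channel' of intermediate edge counts with low error. The proof of Theorem 3 shows why no such channel reaches sublinear error in the sense of (6). The sparse graphs of `BETHE-OPT` cannot produce confident beliefs, and its denser graphs have a fixed point with the wrong sign at 90% of the nodes. Their experiments average over random initializations, and we do not estimate how often this wrong fixed point is reached. Theorems 1(a) and 2 do not depend on the choice of fixed point.

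The exact marginals of this benchmark can be read off from the sign of $\sum_i\theta_i$. Theorem 1 therefore measures what BP can achieve after edge removal. It does not give a faster way to compute these marginals.

### 4.2 GENERAL MODELS

The accurate subgraph in Corollary 1 is disconnected and is built from the signs of the exact marginals. Theorem 4 shows that many wrong sign patterns can be produced equally well. Convergence to a unique fixed point after edge removal is therefore no guarantee of accuracy.

## 5 CONCLUSION

On random attractive complete graphs, edge removal can reduce the total marginal error of BP to a constant, and no further. In both benchmarks, sublinear error requires a non-convex Bethe free energy, yet it is compatible with convergence from every initialization.

Two questions remain open. The first is whether a rule that ignores the fields, as `BETHE-OPT` does, can achieve sublinear error in the attractive benchmark. The second is the exact order of the optimal error in the general benchmark.

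## References

E. Berger. Dynamic monopolies of constant size. *Journal of Combinatorial Theory B*, 83(2), 2001.

F. Caltagirone, S. Franz, R. G. Morris, and L. Zdeborová. Dynamics and termination cost of spatially coupled mean-field models. *Physical Review E*, 89, 2014.

A. Choi and A. Darwiche. A variational approach for approximating Bayesian networks by edge deletion. In *Proceedings of UAI*, 2006.

S. H. Hassani, N. Macris, and R. Urbanke. Chains of mean field models. *Journal of Statistical Mechanics*, 2012.

U. Kjærulff. Reduction of computational complexity in Bayesian networks through removal of weak dependences. In *Proceedings of UAI*, 1994.

F. Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *Proceedings of NeurIPS*, 2019.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Transactions on Information Theory*, 57(2), 2011.

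H. Leisenberger, F. Pernkopf, and C. Knoll. Fixing the Bethe approximation: How structural modifications in a graph improve belief propagation. In *Proceedings of UAI*, 2022.

H. Leisenberger, C. Knoll, and F. Pernkopf. On the convexity and reliability of the Bethe free energy approximation. arXiv:2405.15514, 2024.

H. Leisenberger and F. Pernkopf. Adaptive variational inference in probabilistic graphical models: Beyond Bethe, tree-reweighted, and convex free energies. arXiv:2502.03341, 2025.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56(6), 2010.

E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In *Proceedings of ICML*, 2020.

J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum–product algorithm. *IEEE Transactions on Information Theory*, 53(12), 2007.

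P. Pakzad and V. Anantharam. Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17(8), 2005.

A. Saade, F. Krzakala, and L. Zdeborová. Spectral bounds for the Ising ferromagnet on an arbitrary given graph. *Journal of Statistical Mechanics*, 2017.

Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *Proceedings of NIPS*, 2009.

A. Weller and T. Jebara. Bethe bounds and approximating the global optimum. In *Proceedings of AISTATS*, 2013.

M. Welling and Y. W. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *Proceedings of UAI*, 2001.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7), 2005.

## APPENDIX A – PROOFS

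### PROOF OF LEMMA 1

Put $\varepsilon_a=e^{4\hat J+2-2p_a}$, so that $\sum_ad_a\varepsilon_a\le\frac12$. After one round, every message is bounded in absolute value by its coupling. We show by induction over the hubs that, from some time on,

$$h_a\ge p_a-1\qquad\text{and}\qquad u_{a\to i}\ge J_{ia}-\varepsilon_a\quad\text{for all }i\in\mathcal N(a).\tag{9}$$

Suppose that (9) holds for all hubs before $a$. Then $h_{i\to a}\ge y_{ia}-\sum_{c\in\mathcal N(i)}\varepsilon_c$. One round later, the Lipschitz property gives

$$h_a\ge p_a-\sum_i\sum_{c\in\mathcal N(i)}\varepsilon_c\ge p_a-\tfrac12.$$

Hence $h_{a\to i}-J_{ia}\ge p_a-1-2\hat J$, and (4) yields (9) after another round. By (4), we also have $\partial_hf\le\varepsilon_a$ on this range of $h_{a\to i}$.

A fixed point $u^*$ exists by Brouwer's theorem. It satisfies (9), which implies the stated bounds on $h_a$ and $h_i$.

Suppose that from some time on $|u_{c\to i}-u^*_{c\to i}|\le\lambda\varepsilon_c$ for all hubs $c$ and all $i\in\mathcal N(c)$. By (9), this holds with $\lambda=1$ after $2K+1$ rounds. One round later, every hub $a$ has

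$$\sum_{i\in\mathcal N(a)}|u_{i\to a}-u^*_{i\to a}|\le\lambda\sum_cd_c\varepsilon_c\le\lambda/2.$$

After another round, $|u_{a\to i}-u^*_{a\to i}|\le\lambda\varepsilon_a/2$. Thus $\lambda$ halves every two rounds, which proves convergence and uniqueness. □

### PROOF OF LEMMA 2

If $a<a'$ are consecutive neighbors of a member $i$, then $y_{ia}+J_{ia}=y_{ia'}-J_{ia'}$. By the logarithmic form of (3), the sum $\sum_af(J_{ia},y_{ia})$ telescopes to

$$\tfrac12\log\cosh(\theta_i+D_i)-\tfrac12\log\cosh(\theta_i-D_i)=f(D_i,\theta_i).$$

Summing over the members proves the claim. □

### PROOF OF LEMMA 3

We discard zero couplings and treat each connected component separately. For the edge $(i,j)$ under consideration, write $J=J_{ij}$ and $t=\tanh J$.

*Part 1: weights.* At $b=0$, the matrix of the form (15) is positive semidefinite and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its smallest eigenvalue $\lambda\ge0$ has a positive eigenvector $v$. Set $z_{i\to j}=(v_i-tv_j)/(1-t^2)$. Then $v_i=z_{i\to j}+tz_{j\to i}$, and the eigenvalue equation gives

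$$z_{i\to j}=\lambda v_i+\sum_{k\in\mathcal N(i)\setminus j}\tanh(J_{ik})\,z_{k\to i}.$$

If $z_{i\to j}<0$, then some $z_{k\to i}<0$, and so $v_k<v_i$. Repeating this would give an infinite strictly decreasing sequence of entries of $v$. Hence all $z_{i\to j}\ge0$, that is, $v_i\ge tv_j$. The weights $\alpha_{ij}=tz_{j\to i}/v_i$ are therefore nonnegative, and $\sum_j\alpha_{ij}=1-\lambda\le1$.

*Part 2: an inequality for each edge.* Put

$$\omega_i=\tfrac15(1-\tanh^2\hat J)\tanh^5\big((|h_i|-\hat J)_+\big),\qquad\psi_i=|b_i|(|h_i|-\omega_i)\ge0.$$

We claim that

$$b_iu_{j\to i}+b_ju_{i\to j}\le\alpha_{ij}\psi_i+\alpha_{ji}\psi_j.\tag{10}$$

Summing (10) over the edges gives $\sum_ib_i(h_i-\theta_i)\le\sum_i\psi_i$. This is $\sum_i|b_i|\omega_i\le\theta\cdot b$, which implies (8).

To prove (10), let $x=h_{i\to j}$, $y=h_{j\to i}$, $X=\tanh x$ and $Y=\tanh y$. Then

$$b_i=\frac{X+tY}{1+tXY},\qquad b_j=\frac{Y+tX}{1+tXY}.$$

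Abbreviate $z=z_{i\to j}$ and $z'=z_{j\to i}$. We may negate both $x$ and $y$, or exchange $i$ and $j$, so two cases remain.

*Case 1: $x,y\ge0$.* Use the series $x=\sum X^k/k$ and $u_{i\to j}=\sum t^kX^k/k$ over odd $k$, and likewise for $y$. They give

$$\alpha_{ij}b_ih_i+\alpha_{ji}b_jh_j-b_iu_{j\to i}-b_ju_{i\to j}=\sum_{k\text{ odd}}\frac{\Gamma_k}{k},$$

where

$$\Gamma_k=tz'X^k\Big(\frac{b_i}{v_i}-t^{k-1}\frac{b_j}{v_j}\Big)+tzY^k\Big(\frac{b_j}{v_j}-t^{k-1}\frac{b_i}{v_i}\Big).$$

Substitution shows that

$$\Gamma_1=\frac{t(1-t^2)(z'X-zY)^2}{v_iv_j(1+tXY)}\ge0.$$

Since $b_i\ge tb_j$ and $v_j\ge tv_i$, we have $t^2b_j/v_j\le b_i/v_i$, and the same holds with $i$ and $j$ exchanged. For $k\ge3$ it follows that

$$\Gamma_k\ge(1-t^{k-3})(\alpha_{ij}b_iX^k+\alpha_{ji}b_jY^k)\ge0.$$

As $x\ge(h_i-\hat J)_+$ and $y\ge(h_j-\hat J)_+$, we get $\Gamma_5/5\ge\alpha_{ij}b_i\omega_i+\alpha_{ji}b_j\omega_j$. This proves (10).

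*Case 2: $x>0>y$.* If $b_i\ge0\ge b_j$, the left side of (10) is nonpositive. Otherwise we may assume $b_j>0$ by symmetry. Then $0<b_j<tb_i$, and the series of artanh gives

$$h_j\le\operatorname{artanh}(tb_i)\le t\big(h_i-\tfrac15(1-t^4)b_i^5\big)\le t(h_i-\omega_i).$$

Moreover $0<h_j<\hat J$, so $\psi_j=b_jh_j\le t^2\psi_i$. Since $\alpha_{ij}\ge t^2z'/v_j=t^2(1-\alpha_{ji})$, the right side of (10) is at least $b_jh_j$. It remains to show that $b_j|y|\le b_if(J,|y|)$. This follows from

$$\frac{b_j}{b_i}=\frac{tX-|Y|}{X-t|Y|}\le\frac{t-|Y|}{1-t|Y|}=\tanh(J-|y|)\le\frac{f(|y|,J)}{|y|},$$

where we used monotonicity in $X$ and then (4). □

### PROOF OF LEMMA 4

Let $v=e^{-4\hat J}/68$ and choose $\lambda\in(0,1)$ with $1-\lambda^2=4v$. For a sign vector $s$, evaluate (15) at the point $\lambda s$ with $z=s$.

A table with equal marginals $q$, where $q(1-q)=v$, and with correlation $\rho$ has odds ratio $1+\rho/(v(1-\rho)^2)$. Hence $\rho=s_is_j\rho_{ij}$ satisfies

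$$\frac{\rho}{(1-\rho)^2}=\zeta:=v\big(e^{4J_{ij}s_is_j}-1\big).$$

Since $|\zeta|\le1/8$, Taylor's theorem bounds the edge term of (15):

$$\frac{2\rho}{1+\rho}=1-(1+4\zeta)^{-1/2}\ge2\zeta-34\zeta^2.$$

For uniformly random $s$ we have $\mathbb E\zeta=v(\cosh4J_{ij}-1)\ge8vJ_{ij}^2$ and $\mathbb E\zeta^2\le2ve^{4\hat J}\,\mathbb E\zeta=\mathbb E\zeta/34$. Nonnegativity of (15) thus gives $\sum_{\mathbf E}J_{ij}^2\le N/(8v)$.

The function $\mathcal F_B(b)+\theta\cdot b$ is convex and even, so it is minimal at $0$. Comparison with the corners gives

$$\sum_{\mathbf E}J_{ij}s_is_j\le N\log2+\sum_{\mathbf E}\log\cosh J_{ij}=O(N).$$

By multilinearity, the same bound holds for $\sum_{\mathbf E}J_{ij}b_ib_j$. At a fixed point, the integral in (3) shows that $|u_{j\to i}-J_{ij}b_j|\le2J_{ij}^2$. Therefore

$$\sum_ih_ib_i\le\hat\theta N+2\sum_{\mathbf E}J_{ij}b_ib_j+4\sum_{\mathbf E}J_{ij}^2\le O(N).$$

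The claim follows from $|h|\le h\tanh h+1$. □

### PROOF OF LEMMA 5

Start with the set $U$ of all nodes. While some $i\in U$ has $W(i,U)<2W(i,U^c)+L$, remove it from $U$. If the removed nodes ever form a set $S$ of size $k$, summing these inequalities gives $W(S,S^c)+W(S)<2W(S)+Lk$. This is excluded, so the process stops with $|U|>N-k$.

Consider the messages that satisfy $|u_{i\to j}|\le J_{ij}$ everywhere and $u_{i\to j}\le-J_{ij}/2$ for $i\in U$. For $i\in U$ they give $h_i<0$ and

$$h_{i\to j}\le\hat\theta-\tfrac12\big(W(i,U)-\hat J\big)+W(i,U^c)\le-\hat J-1.$$

By (4) and $\tanh1>\frac12$, BP maps this compact convex set into itself. Brouwer's theorem gives the fixed point. □

### PROOF OF LEMMA 6

(a) By Hoeffding's inequality and a union bound, w.h.p. $W(S,S^c)\ge\mu|S|(N-|S|)/2$ for all $S$. Flipping $k\le N/2$ spins of a constant configuration then multiplies its weight by at most $e^{-\mu kN/2+2\hat\theta k}$. Summing over the at most $N^k$ choices and over $k$, the non-constant configurations have probability $e^{-\Omega(N)}$. Finally, $P(-\mathbf 1)\le e^{-2\log^6N}$.

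(b) The log-partition function with fields $\lambda\theta$ is convex and even in $\lambda$. Its derivative at $\lambda=1$ is $\theta\cdot m$, which is therefore nonnegative.

Next we integrate by parts in each coupling, a standard device for spin glasses:

$$\sum_{i<j}\mathbb E\Big[\frac{\hat J^2-J_{ij}^2}{2}\big(1-\langle\sigma_i\sigma_j\rangle^2\big)\Big]=\mathbb E\sum_{i<j}J_{ij}\langle\sigma_i\sigma_j\rangle\le\mathbb E\max_\sigma\sum_{i<j}J_{ij}\sigma_i\sigma_j=O(N^{3/2}).$$

The last step is the sub-Gaussian maximal inequality. By exchangeability, $|\langle\sigma_1\sigma_2\rangle|\to1$ in probability.

Fix $k$, and let $P^0$ be the model with $\theta_1,\dots,\theta_k$ set to zero. The density ratio of $P^0$ and $P$ is bounded by $e^{2k\hat\theta}$. Hence each $\sigma_1\sigma_j$ with $j\le k$ is asymptotically deterministic under $P^0$ as well. Let $s_j$ be its more likely value under $P^0$, and let $\tanh a$ be the mean of $\sigma_1$ under $P^0$. Restoring the $k$ fields gives

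$$m_1=\tanh\Big(a+\sum_{j\le k}s_j\theta_j\Big)+o(1)\quad\text{in probability}.$$

The pair $(a,s)$ is independent of $\theta_1,\dots,\theta_k$. So the argument of tanh lies in any fixed bounded interval with probability $O(k^{-1/2})$. As $k$ is arbitrary, $|m_1|\to1$ in probability. Exchangeability and Markov's inequality finish the proof. □

### PROOF OF THEOREM 1

*Part 1: parameters.* We may assume $\gamma\le\frac12$. Sort the nodes so that $\theta_1\ge\dots\ge\theta_N$; hubs will be ordered by their index. Set

$$\beta=\min\{\tfrac12,f(\hat J,\gamma)/\hat J\},\qquad\kappa=\lceil48\hat J/(\beta\mu)\rceil,\qquad\nu=\lceil2\hat J/\mu\rceil.$$

Since $f(\cdot,\gamma)$ is concave on $[0,\hat J]$, we have $f(J,\theta)\ge\beta J$ there whenever $\theta\ge\gamma$.

Let $Q$ be a sufficiently large integer constant, and let $N$ be large in terms of $Q$. In Parts 1–5, implied constants do not depend on $Q$. Put $r(x)=\min\{x,\,N-x+\log^6N\}$. Stage $t\ge1$ starts when $x_t$ nodes have been used, with $x_1=Q$. Its parameters are

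$$\ell_t=\log x_t,\quad r_t=r(x_t),\quad n_t=\lceil r_t/\ell_t^2\rceil,\quad w_t=\lceil(8\hat J^2/\mu^2+1/\mu)\ell_t\rceil,\quad g_t=\kappa w_t.$$

For $t=-1,0$ we use the same values as for $t=1$.

*Part 2: the procedure `CASCADE`.* We start without edges. To *join* two nodes is to keep the edge between them.

The first $\lceil\ell_1^2\rceil$ nodes are hubs. The last $g_1$ of them form the group $A_0$. The others form $A_{-1}$ and are placed in a queue. The remaining nodes up to $Q$ are distributed evenly among all these hubs as leaves. We say that a leaf *feeds* its hub.

In stage $t$, the next $g_t$ nodes form a group $A_t$ of hubs, and the following $n_t$ nodes form a batch $B_t$ of members. Node $N$ is held back. If fewer than $2(g_t+n_t)$ other nodes remain at the start of the stage, it is the last stage, and $B_t$ takes all of them after $A_t$.

Split $A_{t-1}$ into $\kappa$ sections of size $w_{t-1}$. For each $i\in B_t$ in order:

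1. Join $i$ to all of $A_t$. We say that $i$ *feeds* these hubs. Let $F_i$ be the total coupling of these edges.
2. Join $i$ to one section of $A_{t-1}$, using the sections in rotation. Let $T_i$ be the total coupling of these edges.
3. Join $i$ to successive hubs from the front of the queue until the total coupling $R_i$ of these edges is at least $F_i$. We say that $i$ *draws on* these hubs. Abort if the queue is exhausted first.
4. Update the drives (7). For every $s$, retire from the queue each $a\in A_s$ with $p_a<3\ell_s$.

At the end of the stage, append $A_{t-1}$ to the queue. After the last stage, join node $N$ to all hubs, which makes the graph connected.

All edges of a member are chosen at once, so its contributions to the drives never change afterwards.

The sizes are deterministic. We have $r_t\ge\ell_t^6$, hence $g_t\le n_t$ and $x_{t+1}-x_t\le4n_t$. Consecutive ratios of $x_t$, $r_t$ and $n_t$ thus tend to one, uniformly as $Q\to\infty$. In particular:

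- every node $j$ of stage $t$ has $j\le2x_{t-1}$;
- $n_t/2\le|B_t|\le3n_t$;
- every hub in $A_s$ gets between $n_s/2$ and $3n_s$ feeders.

In each stage, either $x_t$ grows by a factor of at least $1+\ell_t^{-2}$, or $x_t>N/2$ and $r_{t+1}\le(1-\log^{-2}N)r_t$. Thus $t=O(\ell_t^3)$, and there are $O(\ell_t^4)$ hubs up to stage $t$.

*Part 3: concentration.* We consider the following *runs* of edges.

- For a member in $B_t$: its edges in step 1, its edges in step 2, and its first $\nu g_t$ edges in step 3.
- For a hub in $A_s$: its first $\lceil n_s/2\rceil$ feeding edges, and its first $k_s=\lceil40\hat J/\mu\rceil n_s$ drawing edges.

A run of length $k$ is *bad* if it is completed with total coupling below $\mu k/2$.

The procedure reads a coupling only after it has decided to keep the edge. Given the past, each new coupling therefore has its original law. By the Azuma–Hoeffding inequality, a run is bad with probability at most $e^{-\mu^2k/(2\hat J^2)}$. Node $j$ has at most three runs, each of length at least $(8\hat J^2/\mu^2)\log(\max\{j,Q\}/2)$. The probability of any bad run is thus at most

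$$48\sum_j\max\{j,Q\}^{-4}\le64Q^{-3}\le\delta/2.$$

From now on, assume that no run is bad.

*Part 4: individual drives.* A completed member $i\in B_t$ satisfies

$$F_i\le R_i\le F_i+\hat J,\qquad T_i\ge\ell_1/2\ge\hat\theta+\hat J+1,\qquad D_i\ge2F_i\ge\ell_t\ge\log(i/2).\tag{11}$$

If $i$ feeds $a$, then $y_{ia}-J_{ia}\ge\theta_i+R_i+T_i-F_i\ge1$. By (4), it raises $p_a$ by at least $J_{ia}/2$. If $i$ draws on $a$, then $y_{ia}+J_{ia}\le\theta_i+R_i-T_i-F_i\le-1$, and it lowers $p_a$ by at least $J_{ia}/2$. A leaf raises $p_a$ by at least $\beta J_{ia}$. No edge changes a drive by more than its coupling.

A hub $a\in A_s$ gets at most $6n_s/\kappa+1$ edges from step 2. Once it has all its feeders, and before anyone draws on it, we therefore have

$$p_a\ge-\hat\theta+\frac{\beta\mu n_s}{4}-\hat J\Big(\frac{6n_s}{\kappa}+1\Big)\ge3\ell_s+\frac{\beta\mu n_s}{10}.\tag{12}$$

At all times $p_a\le10\hat Jn_s$. Since $k_s$ draws lower $p_a$ by at least $\mu k_s/4\ge10\hat Jn_s$, at most $k_s$ members draw on $a$.

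*Part 5: the procedure does not abort.* It suffices that every $i\in B_t$ finds at least $\nu g_t$ hubs in the queue, because $\mu\nu g_t/2\ge\hat Jg_t\ge F_i$. Suppose that $i\in B_t$ is the first member that finds fewer. We bound the total drive at this moment from both sides.

We first show that every hub $a\in A_s$ still in the queue has

$$n_s\le2n_t.\tag{13}$$

Let $t^*$ be the last stage with $x_{t^*}\le N/2$. The batch sizes are nondecreasing up to $t^*$, so we may assume $t>t^*$. Put $s'=\max\{s,t^*\}$, so that $n_s\le n_{s'}$. Let $M$ be a large constant, chosen below independently of $Q$. If $t\le s'+M+1$, then (13) holds because consecutive ratios are close to one.

Otherwise, the groups $A_{s'+1},\dots,A_{s'+M}$ have entered the queue behind $a$. From stage $t^*$ on, all group sizes lie in $[g,2g]$, where $g=g_{t^*}$. So at least $(M-2\nu)g$ of these hubs have been retired. By (12), each has lost at least $\beta\mu n_{s'}/20$ through draws. By (11), one member draws at most $3\hat Jg$ in total. Hence at least

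$$\frac{(M-2\nu)\beta\mu}{60\hat J}\,n_{s'}$$

members have drawn on a hub behind $a$. Each of them has also drawn on $a$. For large $M$ their number exceeds $k_s$, which is impossible. This proves (13).

The queue and the groups $A_{t-1},A_t$ contain $O(\ell_t)$ hubs, each with drive $O(n_t)$. There are $O(\ell_t^4)$ retired hubs, each with drive below $3\ell_t$. Therefore

$$\sum_ap_a\le O(\ell_tn_t+\ell_t^5)=O(r_t/\ell_t).\tag{14}$$

For the lower bound, apply Lemma 2 to the nodes $1,\dots,i-1$, and write $\Theta(x)=\sum_{j\le x}\theta_j$. The first $Q$ nodes contribute at least $\beta\mu Q/4$. By (4) and (11), a later member $j$ contributes $f(\theta_j,D_j)\ge\theta_j-2e^{2\hat\theta}j^{-2}$. Thus

$$\sum_ap_a\ge\frac{\beta\mu Q}{4}-1+\Theta(i-1)-\Theta(Q).$$

If $i-1\le\gamma N$, all these fields are at least $\gamma$, and the right side is $\Omega(i-1)$, hence $\Omega(r_t)$.

If $i-1>\gamma N$, we use that $\Theta$ is concave, with $\Theta(\lceil\gamma N\rceil)\ge\gamma^2N$ and $\Theta(N)\ge\log^6N$. Interpolation gives

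$$\Theta(i-1)\ge\tfrac12\gamma^2r(i-1)\ge\tfrac14\gamma^2r_t.$$

Here $r_t\ge\log^6N$, so $\Theta(Q)\le\hat\theta Q$ is negligible.

In both cases the total drive is $\Omega(r_t)$. Since $\ell_t\ge\log Q$, this contradicts (14) for large $Q$.

*Part 6: proof of (a).* The last draw on a hub and its edge to node $N$ each cost at most $\hat J$. Every $a\in A_s$ therefore ends with $p_a\ge3\ell_s-2\hat J\ge2\ell_s$. Also $d_a=O(n_s)\le x_s$ and $|A_s|\le x_s$. Hence

$$\sum_ad_ae^{-2p_a}\le\sum_sx_s^{-2}\le4/Q,$$

and Lemma 1 applies with $K=O(\log^4N)$.

We now use $1-\tanh h\le2e^{-2h}$. The hubs contribute $O(1)$ to $\|b-\mathbf 1\|_1$. By (11), a batch member $j$ contributes $O(j^{-2})$. The leaves and node $N$ contribute at most $2(Q+1)$. So $\|b-\mathbf 1\|_1$ is bounded, and by Lemma 6(a) so is $\|b-m\|_1$. Every member other than node $N$ has degree $O(\log N)$, which gives the edge count.

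*Part 7: proof of (b).* Every fixed point on every subgraph has $1-b_i\ge e^{-2\hat\theta-2D_i}$. Jensen's inequality gives $\|b-\mathbf 1\|_1\ge Ne^{-2\hat\theta-4\hat J|\mathbf E|/N}$.

If some $D_i<L$, then also $\|b-\mathbf 1\|_1\ge e^{-2\hat\theta-2L}$. Otherwise, Lemma 5 with $k=1$ gives a fixed point with $\|b-\mathbf 1\|_1\ge N$. Lemma 6(a) transfers these bounds to $\|b-m\|_1$, w.h.p. □

### PROOF OF THEOREM 2

Let $\eta=1-\tanh\hat J$. For a fixed point on a convex subgraph, write $1-b_i=\eta e_i$, and let $\bar e$ be the average of the $e_i$. If $e_i<1$, then

$$\tanh(h_i-\hat J)=\frac{\eta(1-e_i)}{1-b_i\tanh\hat J}\ge\frac{1-e_i}{2}.$$

W.h.p. $\sum_i\theta_i=o(N)$, and then $\theta\cdot b\le o(N)+\hat\theta\eta\bar eN$. Lemma 3 and Jensen's inequality give

$$(1-\bar e)_+^6\le320\,\hat\theta\,\bar e+o(1).$$

If $\bar e<1$, it follows that $1-\bar e^{1/6}\le1-\bar e\le3(\hat\theta\bar e)^{1/6}+o(1)$. With Lemma 6(a), this proves the lower bound.

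For the upper bound, fix $k$ and $\varepsilon\in(0,\frac12)$, and take nodes $1,\dots,k$ as centers. Isolate every other node with $\theta_i<-(1-2\varepsilon)\hat\theta$. Join each remaining node to the center to which it has the largest coupling, denoted $J_i^*$.

The contributions of the non-centers to a given center are independent, identically distributed and bounded, with positive mean. The same holds with all fields negated, so our normalization does not matter. W.h.p. every center thus has field $\Omega(N)$, and every leaf has

$$1-b_i=1-\tanh(\theta_i+J_i^*)+o(1)\le e^{2\hat\theta}(1-\tanh J_i^*)+o(1).$$

The error per node is at most $2\varepsilon+e^{2\hat\theta}\,\mathbb E(1-\tanh J_i^*)+o(1)$. Let $\varepsilon\to0$ and $k\to\infty$ slowly. The subgraph is a forest and hence convex. □

### PROOF OF THEOREM 3

Let $\mathcal G_p$ consist of the edges with $J_{ij}\ge(1-p)\hat J$. The edges that `BETHE-OPT` skips are bridges. So every graph it visits is the union of some $\mathcal G_p$ and a forest.

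Let $C$ be a large constant. If $p\le C/N$, the graph has $O(N)$ edges w.h.p., and Part 7 above gives a linear error.

If $p>C/N$, choose $q\in\{\frac12,\frac14,\dots\}$ with $q\le p\le2q$. Let $S$ have $k=\lfloor N/10\rfloor$ nodes. By Chernoff's bound, except with probability $e^{-\Omega(N^2q)}\le4^{-N}$:

- $\mathcal G_q$ has at least $0.07N^2q$ edges between $S$ and $S^c$;
- $\mathcal G_{2q}$ has at most $0.02N^2q$ edges inside $S$.

W.h.p. this holds for all such $S$ and $q$. Edges of $\mathcal G_q$ have coupling at least $\hat J/2$, so

$$W(S,S^c)-W(S)\ge0.015\,\hat JN^2q-\hat Jk\ge Lk$$

for large $C$. Lemmas 5 and 6(a) give an error of at least $0.9N-o(1)$. □

### PROOF OF THEOREM 4

A unique fixed point is the global minimum of $\mathcal F_B$. Since $\mathcal F_B(-b)=\mathcal F_B(b)+2\theta\cdot b$, it satisfies $\theta\cdot b\ge0$. This proves the converse.

For the construction, fix $\varepsilon\in(0,\frac12)$. Put $\theta'_i=s_i\theta_i$ and $J'_{ij}=\max\{s_is_jJ_{ij},0\}$.

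*Part 1: fields.* For some $c=c(\varepsilon,\hat\theta)>0$, w.h.p. every set of $\lfloor\varepsilon N\rfloor$ nodes has $\sum|\theta_i|\ge2cN$, and $\theta\cdot s\ge-cN$. Isolate nodes with $\theta'_i<0$, in order of their index, until none is left or $\lfloor\varepsilon N\rfloor$ have been isolated. In either case, the remaining set $V$ has $\sum_V\theta'_i\ge cN$.

Partition $V$ uniformly at random into blocks of a large constant size $n$, and isolate the leftover nodes. By Chebyshev's inequality, a given block has average field at least $c/2$ with probability at least $1-\varepsilon$. Its fields then satisfy (A), with $n$ in place of $N$ and $\gamma=\min\{c/4,\,c/(4\hat\theta)\}$.

*Part 2: couplings.* We must account for the dependence of $s$ on the couplings. Let $\pi_0$ be their product law, and $\pi$ their conditional law given $(s,\theta)$. The couplings are independent of $\theta$, and $s$ takes at most $2^N$ values. Hence $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le N\log2$.

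Given $(s,\theta)$, a block is independent of the couplings and contains any fixed pair with probability at most $(2n/N)^2$. By (16), the expected divergence of the couplings within the block is $O(n^2/N)$. By Pinsker's inequality, we may replace them by fresh independent uniform variables at a cost of $o(1)$ in probability. The $J'_{ij}$ then satisfy (A) with $\mu=\hat J/4$.

*Part 3: assembly.* Apply Theorem 1(a) with $\delta=\varepsilon$, taking $n\ge\max\{N_0,C/\varepsilon\}$. With probability at least $1-2\varepsilon-o(1)$, the block has a globally convergent subgraph for $(J',\theta')$ with $\|b'-\mathbf 1\|_1\le\varepsilon n$.

Remove its edges with $J'_{ij}=0$, which carry zero messages. The substitution $\sigma_i\mapsto s_i\sigma_i$ turns it into a subgraph of the original model, with $b_i=s_ib'_i$. Keep no edges in unsuccessful blocks or between blocks.

The resulting graph is globally convergent, and $\mathbb E\|b-s\|_1\le(7\varepsilon+o(1))N$. As $\varepsilon$ is arbitrary, Markov's inequality completes the proof. □

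### PROOF OF COROLLARY 1

Let $s_i=\operatorname{sign}m_i$, with $\operatorname{sign}0=1$. By Lemma 6(b), w.h.p. $\|s-m\|_1=o(N)$ and $\theta\cdot s\ge-o(N)$. Theorem 4 gives the first claim.

On a convex subgraph, Lemma 4 gives $|b_i|\le\tanh2C$ at half of the nodes or more. The error is therefore at least $\frac12(1-\tanh2C)N-o(N)$. □

## APPENDIX B – RESULTS FROM RELATED WORK

**Fixed points** (Yedidia et al., 2005; Welling and Teh, 2001). BP fixed points correspond to the stationary points of (5), and the minimum of (5) is attained in the interior of the box.

**Values** (Leisenberger et al., 2022). The function $\mathcal F_B(b)+\theta\cdot b$ is even and extends continuously to the closed box. It equals $-N\log2-\sum_{\mathbf E}\log\cosh J_{ij}$ at $b=0$, and $-\sum_{\mathbf E}J_{ij}s_is_j$ at a corner $s$.

**Hessian** (Weller and Jebara, 2013; Leisenberger et al., 2022). Let $\rho_{ij}$ be the correlation coefficient of the pairwise table with means $b_i,b_j$ and odds ratio $e^{4J_{ij}}$. Up to a positive rescaling of the coordinates, the Hessian of $\mathcal F_B$ at $b$ is the quadratic form

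$$\sum_iz_i^2-\sum_{(i,j)\in\mathbf E}\frac{2\rho_{ij}z_iz_j-\rho_{ij}^2(z_i^2+z_j^2)}{1-\rho_{ij}^2}.\tag{15}$$

At $b=0$, we have $\rho_{ij}=\tanh J_{ij}$.

**Forests** (Pakzad and Anantharam, 2005). On a forest, the Bethe free energy is convex on the local polytope. Partial minimization preserves convexity, so it is also convex on the box.

**Shearer's inequality for relative entropy** (see Madiman and Tetali, 2010). Let $\pi_0$ be a product measure, and let a random set $S$ contain each coordinate with probability at most $p$. For every probability measure $\pi$, the marginals on $S$ satisfy

$$\mathbb E_S\,\mathrm{KL}(\pi_S\|\pi_{0,S})\le p\,\mathrm{KL}(\pi\|\pi_0).\tag{16}$$
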